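# Stiffest Shapes in 2D Contact Problems with Given Friction: Parabolic Splines and the Role of the Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper concerns the geometry of optimal contact boundaries in the plane Signorini problem with given friction and a solution-dependent coefficient of friction. The boundary is a graph with bounded height, slope and second derivative, the area is prescribed, and the cost is the compliance. We assume smooth data and a coefficient of friction with a small Lipschitz modulus, so that the state is unique. We prove that, wherever the body slips against friction and the height constraints are inactive, every locally optimal boundary consists locally of finitely many parabolic arcs of extremal second derivative and segments of extremal slope. No strict complementarity is assumed. Next, the bound $C_2$ on the second derivative is sent to infinity. The optimal values converge to that of a problem with an increased slip bound. The error is $O(C_2^{-1/2})$ if the material is homogeneous and isotropic and the limiting contact pressure is square integrable. For a sheared block this order is exact, the number of teeth of an optimal boundary is of order $C_2^{1/2}$, and no optimal boundary exists once the bound is dropped.

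**Keywords** Shape optimization · Signorini problem · Given friction · Bang-bang controls · Microstructure

**Mathematics Subject Classifications (2020)** 49Q10 · 74M10 · 49K30 · 74P10

## 1 Introduction

In contact shape optimization the admissible boundaries are usually chosen so that a compactness argument works. Haslinger, Outrata and Pathó [10] treat the Signorini problem with given friction and a solution-dependent coefficient on domains whose contact part is the graph of a function $\alpha$ with $|\alpha'|\le C_1$ and $|\alpha''|\le C_2$. They note that most of their results hold without the second restriction, which we call the curvature bound. It is needed to pass to the limit in the length element of the frictional term. The present paper asks whether this bound is merely technical, or whether it determines what the optimal shapes look like.

We answer this question for the compliance, assuming smooth data and a smallness condition which guarantees uniqueness of the state.

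(i) In the slip zone, away from the height constraints, a locally optimal $\alpha$ is locally a finite spline whose pieces satisfy $\alpha''=\pm C_2$ or $\alpha'=\pm C_1$. In the language of optimal control, neither singular arcs nor chattering occur there. This holds for every $C_2$, for anisotropic inhomogeneous materials, and with no assumption on the contact set (Theorem 1).

(ii) As $C_2\to\infty$, the optimal values approach that of a relaxed problem. For a homogeneous isotropic material and a square integrable limiting pressure the error is $O(C_2^{-1/2})$ (Theorem 2). In an explicit example this order is attained, and optimal boundaries oscillate about $C_2^{1/2}$ times on every subinterval (Theorem 3).

The reason is that a longer boundary transmits more friction, and more friction makes the body stiffer.

Work on frictional shape optimization has concentrated on existence, approximation and first order sensitivity. See [8, 10] for discrete models, [4] for penalized ones, and [1, 3] for shape gradients of the unregularized Tresca energy. We know of no earlier theorem describing the structure of the optimal boundaries in such problems.

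The closest results concern convex planar sets. Lachand-Robert and Peletier [14], Lamboley and Novruzi [15], and Lamboley, Novruzi and Pierre [16] showed that concavity with respect to variations of small support forces optimal sets to be polygons. We borrow this principle. Arcs of extremal curvature are also known from the purely geometric problems in [6, 11]. Two further difficulties arise here. The state solves a variational inequality, so that a second shape derivative is not available. Moreover, the constraint on $\alpha''$ is two-sided, so that moving a switching point has a second order cost which competes with the gain from concavity. We resolve this competition by computing both constants. Varying switching points is itself a classical device of control theory, cf. [2].

The effective length factor in (ii) is familiar from Robin problems with oscillating boundaries [5]. The balance behind the exponent $1/2$ is that of twinning models [9, 13], with the curvature bound in the role of surface energy.

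Section 2 formulates the problem and the main theorem, and compares the energies of two shapes. Section 3 establishes regularity of the state and a second order estimate. The main theorem is proved in Section 4. Section 5 treats the limit $C_2\to\infty$.

We use the following notation. The norm of $H^1$ is $\|\cdot\|_1$, vector functions are printed in bold, and $\mathbf e_1,\mathbf e_2$ is the canonical basis. We write $v\circ\alpha$ for the trace $x_1\mapsto v(x_1,\alpha(x_1))$. The letters $c,C$ denote positive constants which may change from line to line.

## 2 Shape Optimization Problem: Setting and Main Result

Let $a<b$, $0<\bar\alpha<C_0<\gamma$ and $C_1,C_2>0$. As in [10], put

$$
\begin{aligned}
Q_{ad}&=\Big\{\alpha\in C^{0,1}([a,b])\ \Big|\ 0\le\alpha\le C_0,\ |\alpha'|\le C_1,\ \int_a^b\alpha=(b-a)\bar\alpha\Big\},\\
U_{ad}&=\{\alpha\in Q_{ad}\cap C^{1,1}([a,b])\mid |\alpha''|\le C_2\}.
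\end{aligned}
$$

The body $\Omega(\alpha)=\{a<x_1<b,\ \alpha(x_1)<x_2<\gamma\}$ lies in $\hat\Omega=(a,b)\times(0,\gamma)$. It is clamped at the top and loaded on the vertical sides $\Gamma_P$. The graph $\Gamma_c$ of $\alpha$ is the contact part. Let $\mathbf V(\alpha)$ consist of the fields in $\mathbf H^1(\Omega(\alpha))$ which vanish at the top, and set

$$
\mathbf K(\alpha)=\{\mathbf v\in\mathbf V(\alpha)\mid v_2\circ\alpha\ge-\alpha\},
$$
$$
a_\alpha(\mathbf u,\mathbf v)=\int_{\Omega(\alpha)}\mathbb C\nabla\mathbf u:\nabla\mathbf v,\qquad
L_\alpha(\mathbf v)=\int_{\Omega(\alpha)}\mathbf F\cdot\mathbf v+\int_{\Gamma_P}\mathbf P\cdot\mathbf v .
$$

The elasticity tensor $\mathbb C$ has the usual symmetries and is uniformly positive definite on symmetric matrices. The state problem of [10] is to find $\mathbf u\in\mathbf K(\alpha)$ such that

$$
a_\alpha(\mathbf u,\mathbf v-\mathbf u)+\int_{\Gamma_c}\mathscr F(|u_1|)g\,(|v_1|-|u_1|)\,ds\ge L_\alpha(\mathbf v-\mathbf u)\quad\forall\mathbf v\in\mathbf K(\alpha).\tag{$\mathscr P(\alpha)$}
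$$

In this model friction acts in the direction $x_1$ along all of $\Gamma_c$, whether or not the unilateral constraint is active.

Put $\Theta=\sqrt{1+C_1^2}$. The following assumptions hold throughout.

**(A1)** $\mathbb C$, $\mathbf F$ and $g\ge0$ are of class $C^2$ on the closure of $\hat\Omega$, and $\mathbf P\in\mathbf L^\infty(\partial\hat\Omega)$. The function $\mathscr F:\mathbb R_+\to\mathbb R_+$ is bounded and Lipschitz with modulus $C_L$.

**(A2)** There is $m>0$ such that, for all $\alpha\in Q_{ad}$ and $\mathbf v\in\mathbf V(\alpha)$,
$$
a_\alpha(\mathbf v,\mathbf v)-C_L\Theta\int_a^b(gv_1^2)\circ\alpha\,dx_1\ge2m\|\mathbf v\|_1^2 .
$$

The Korn and trace inequalities are uniform on $Q_{ad}$ (see [10, 17]). Hence (A2) holds if $C_L\|g\|_\infty$ is small, as in the uniqueness condition of [10]. In particular it holds for every constant $\mathscr F$.

Let $\Phi(s)=\int_0^{|s|}\mathscr F$. For $\alpha\in Q_{ad}$ and a measurable *weight* $\theta:(a,b)\to[1,\Theta]$ define

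$$
\mathcal E_{\alpha,\theta}(\mathbf v)=\tfrac12a_\alpha(\mathbf v,\mathbf v)-L_\alpha(\mathbf v)+\int_a^b\theta\,(g\Phi(v_1))\circ\alpha\,dx_1,\qquad
E(\alpha,\theta)=\min_{\mathbf K(\alpha)}\mathcal E_{\alpha,\theta}.
$$

Since $\Phi(s)+C_Ls^2/2$ is convex, (A2) shows that $\mathcal E_{\alpha,\theta}-m\|\cdot\|_1^2$ is convex. Thus there is a unique minimizer $\mathbf u(\alpha,\theta)$.

The physical weight is $\theta_\alpha=\sqrt{1+\alpha'^2}$, and for this weight we write $E(\alpha)$ and $\mathbf u(\alpha)$. At any $\mathbf u$, the functional $\mathcal E_{\alpha,\theta_\alpha}$ has the same directional derivatives as the Tresca energy with the frozen slip bound $\mathscr F(|u_1|)g$. Therefore $\mathbf u(\alpha)$ is the unique solution of $(\mathscr P(\alpha))$.

Our cost is the *compliance* $-E(\alpha)$, which equals $\frac12L_\alpha(\mathbf u)$ in the absence of contact and friction. We consider the problem

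$$
\text{maximize } E(\alpha)\quad\text{subject to }\alpha\in U_{ad}.\tag{$\mathbb P$}
$$

Local solutions are understood in the topology of $C^1([a,b])$.

**Definition 1** For $\alpha\in U_{ad}$ and $\mathbf u=\mathbf u(\alpha)$ put $w=(g\Phi(u_1))\circ\alpha$. The *slip zone* is $\mathscr S(\alpha)=\{x\in(a,b)\mid w(x)>0\}$.

By Lemma 2 below, $w$ is continuous, so $\mathscr S(\alpha)$ is open. If $g>0$ and $\mathscr F(0)>0$, it is the set where $u_1\circ\alpha\ne0$.

**Theorem 1** *Let (A1), (A2) hold and let $\alpha$ be a local solution of $(\mathbb P)$. Then every compact interval in $\mathscr S(\alpha)\cap\{0<\alpha<C_0\}$ can be divided into finitely many intervals, on each of which one of the identities*
$$
\alpha''\equiv C_2,\qquad\alpha''\equiv-C_2,\qquad\alpha'\equiv C_1,\qquad\alpha'\equiv-C_1
$$
*holds.*

In particular, $\alpha$ is not of class $C^2$ on such an interval unless it is a single extremal parabola or segment there.

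All our results rest on a comparison of two shapes. Let $\alpha,\alpha+\delta\in Q_{ad}$, let $\theta,\vartheta$ be weights, and let $t>0$ satisfy $2\|\delta\|_\infty\le t\le\gamma-C_0$. Put

$$
d(x)=x_2-\alpha(x_1),\qquad S_t=\{x\in\Omega(\alpha)\mid d(x)<t\},\qquad\psi=\delta(x_1)(1-d/t)^+ .
$$

Then $|\partial_2\psi|\le\frac12$ and $|\partial_1\psi|\le3C_1$. Hence $\Xi(x)=x+\psi(x)\mathbf e_2$ maps $\Omega(\alpha)$ onto $\Omega(\alpha+\delta)$, with bi-Lipschitz constants depending only on $C_1$. The affine mapping $\mathbf v\mapsto\mathbf v^\delta=(\mathbf v-\psi\mathbf e_2)\circ\Xi^{-1}$ takes $\mathbf K(\alpha)$ onto $\mathbf K(\alpha+\delta)$. A change of variables gives

$$
R(\mathbf v):=\mathcal E_{\alpha+\delta,\vartheta}(\mathbf v^\delta)-\mathcal E_{\alpha,\theta}(\mathbf v)=R_\Omega(\mathbf v)+R_c(\mathbf v)+R_P(\mathbf v),
$$

where

$$
\begin{aligned}
R_\Omega(\mathbf v)&=\int_{S_t}\big[W(x,\mathbf v,\nabla\mathbf v;\psi,\nabla\psi)-W(x,\mathbf v,\nabla\mathbf v;0,0)\big],\\
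R_c(\mathbf v)&=\int_a^b\big[\vartheta\,g\circ(\alpha+\delta)-\theta\,g\circ\alpha\big]\,\Phi(v_1\circ\alpha),\\
R_P(\mathbf v)&=\int_{\Gamma_P\cap\partial S_t}\big[\mathbf P\cdot\mathbf v-(1+\partial_2\psi)(\mathbf P\circ\Xi)\cdot(\mathbf v-\psi\mathbf e_2)\big].
\end{aligned}
$$

Here, with $Y=(Z-\mathbf e_2\otimes p)(\mathbb I+\mathbf e_2\otimes p)^{-1}$,

$$
W(x,\mathbf z,Z;s,p)=(1+p_2)\big[\tfrac12\mathbb C(x+s\mathbf e_2)Y:Y-\mathbf F(x+s\mathbf e_2)\cdot(\mathbf z-s\mathbf e_2)\big].
$$

In particular,

$$
|R(\mathbf v)|\le C\int_{S_t}(1+|\mathbf v|+|\nabla\mathbf v|^2)+C\int_a^b(|\vartheta-\theta|+t)|v_1\circ\alpha|+C\int_{\Gamma_P\cap\partial S_t}(1+|\mathbf v|).\tag{1}
$$

**Lemma 1** *Let $\mathbf u=\mathbf u(\alpha,\theta)$. Put $\iota=0$ if $\delta(a)=\delta(b)=0$, and $\iota=1$ otherwise. Then*
$$
R(\mathbf u)-C\rho^2\le E(\alpha+\delta,\vartheta)-E(\alpha,\theta)\le R(\mathbf u),\tag{2}
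$$
*where $C$ is independent of $\alpha,\delta,\theta,\vartheta,t$ and*
$$
\rho^2=\int_{S_t}(\psi^2+|\nabla\psi|^2)(1+|\nabla\mathbf u|^2)+\big\||\vartheta-\theta|+|\delta|\big\|^2_{L^{3/2}(a,b)}+\iota t .
$$

*Proof* The upper bound follows by testing with $\mathbf u^\delta$.

When $(s,p)$ changes from $(0,0)$ to $(\psi,\nabla\psi)$, the derivatives $W_{\mathbf z}$ and $W_Z$ at $(x,\mathbf u,\nabla\mathbf u)$ change by at most $C(|\psi|+|\nabla\psi|)(1+|\nabla\mathbf u|)$. The function $\Phi$ is Lipschitz, and the trace operators into $L^3$ are uniformly bounded. Finally, $R_P=0$ if $\iota=0$. Consequently the directional derivatives of $R$ satisfy $|R'(\mathbf u;\boldsymbol\varphi)|\le C\rho\|\boldsymbol\varphi\|_1$.

The functional $\mathcal E_{\alpha,\theta}+R$ is the pull-back of $\mathcal E_{\alpha+\delta,\vartheta}$, so it is strongly convex with a uniform modulus. For $\mathbf v\in\mathbf K(\alpha)$ we have $\mathcal E'_{\alpha,\theta}(\mathbf u;\mathbf v-\mathbf u)\ge0$, and therefore

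$$
(\mathcal E_{\alpha,\theta}+R)(\mathbf v)\ge E(\alpha,\theta)+R(\mathbf u)-C\rho\|\mathbf v-\mathbf u\|_1+c\|\mathbf v-\mathbf u\|_1^2 .
$$

Minimization over $\mathbf v$ proves the lower bound. □

**Corollary 1** *The function $E(\alpha,\theta)$ is continuous with respect to uniform convergence of $\alpha\in Q_{ad}$ and $L^1$ convergence of the weights. Problem $(\mathbb P)$ has a solution.*

*Proof* Use (1) and (2) with $t\to0$, and the compactness of $U_{ad}$ in $C^1([a,b])$. □

## 3 Sensitivity Analysis

In this section $\alpha\in U_{ad}$ is fixed and $\mathbf u=\mathbf u(\alpha)$. Constants may depend on both.

### 3.1 Regularity of the State

For the frictionless plane problem, regularity of the kind proved below goes back to Kinderlehrer [12]. We give proofs, because our boundary is only of class $C^{1,1}$, the constraint is oblique, and friction is present.

Use the coordinates $y=(x_1,x_2-\alpha(x_1))$ in $\Pi=(a,b)\times(0,\gamma-C_0)$, and let $\Gamma=(a,b)\times\{0\}$. Put

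$$
\mathbf z=\mathbf u+\alpha\mathbf e_2,\qquad M=\mathbb I-\alpha'\mathbf e_2\otimes\mathbf e_1,\qquad h=\theta_\alpha\,g\circ\alpha,
$$
$$
\mathbb AZ=[\mathbb C(ZM)]M^T,\qquad N=\mathbb A(\nabla\mathbf z-\alpha'\mathbf e_2\otimes\mathbf e_1).
$$

The constraint becomes $z_2\ge0$ on $\Gamma$, and $\operatorname{div}N=-\mathbf F$ in $\Pi$. Both $h$ and $\mathbb A$ are Lipschitz. The tensor $\mathbb A$ is symmetric, positive semidefinite, and uniformly positive definite on matrices $\boldsymbol\xi\otimes\mathbf e_2$. By (A2),

$$
\int_\Pi\mathbb A\nabla\mathbf v:\nabla\mathbf v\ge c\|\mathbf v\|_1^2\quad\text{for }\mathbf v\in\mathbf H^1(\Pi)\text{ with compact support in }\Pi\cup\Gamma.\tag{3}
$$

**Lemma 2** *The field $\mathbf z$ belongs to $\mathbf H^2_{loc}(\Pi\cup\Gamma)$.*

*Proof* Write $\Phi(s)=\mathscr F(0)|s|+\Phi_0(s)$. Then $\Phi_0'$ is bounded and Lipschitz. For $\boldsymbol\varphi$ with compact support in $\Pi\cup\Gamma$ and $z_2+\varphi_2\ge0$ on $\Gamma$, minimality gives

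$$
\ell(\boldsymbol\varphi)+\mathscr F(0)\int_\Gamma h\,(|z_1+\varphi_1|-|z_1|)\ge0,\tag{4}
$$

where

$$
\ell(\boldsymbol\varphi)=\int_\Pi(N:\nabla\boldsymbol\varphi-\mathbf F\cdot\boldsymbol\varphi)+\int_\Gamma h\,\Phi_0'(z_1)\varphi_1 .
$$

Let $0\le\zeta\le1$ be smooth with compact support in $\Pi\cup\Gamma$, and put $\hat{\mathbf z}=\zeta\mathbf z$. If $v_2\ge0$ on $\Gamma$, we may take $\boldsymbol\varphi=\zeta(\mathbf v-\hat{\mathbf z})$, since $\mathbf z+\boldsymbol\varphi=(1-\zeta^2)\mathbf z+\zeta\mathbf v$. The triangle inequality yields

$$
\ell(\zeta(\mathbf v-\hat{\mathbf z}))+\mathscr F(0)\int_\Gamma\zeta h\,(|v_1|-|\hat z_1|)\ge0.\tag{5}
$$

Writing the boundary term of $\ell(\zeta\boldsymbol\varphi)$ as $-\int_\Pi\partial_2(\zeta h\Phi_0'(z_1)\varphi_1)$, we see that

$$
\ell(\zeta\boldsymbol\varphi)=\int_\Pi\big[(\mathbb A\nabla\hat{\mathbf z}+G_1):\nabla\boldsymbol\varphi+\mathbf G_0\cdot\boldsymbol\varphi\big],
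$$

with $G_1\in H^1$ and $\mathbf G_0\in\mathbf L^2$ supported in $\operatorname{supp}\zeta$.

Let $\Delta_\epsilon f=f(\cdot+\epsilon\mathbf e_1)-f$. Insert $\mathbf v=\hat{\mathbf z}(\cdot\pm\epsilon\mathbf e_1)$ into (5), add, and sum by parts:

$$
\int_\Pi\Delta_\epsilon(\mathbb A\nabla\hat{\mathbf z}+G_1):\nabla\Delta_\epsilon\hat{\mathbf z}
\le-\int_\Pi\mathbf G_0\cdot\Delta_{-\epsilon}\Delta_\epsilon\hat{\mathbf z}-\mathscr F(0)\int_\Gamma\Delta_\epsilon(\zeta h)\,\Delta_\epsilon|\hat z_1|
\le C\epsilon\|\Delta_\epsilon\hat{\mathbf z}\|_1 .
$$

By (3), $\|\Delta_\epsilon\hat{\mathbf z}\|_1\le C\epsilon$. Hence $\partial_1\mathbf z\in\mathbf H^1_{loc}(\Pi\cup\Gamma)$. The equation $\partial_2(N\mathbf e_2)=-\partial_1(N\mathbf e_1)-\mathbf F$ gives the same regularity for $N\mathbf e_2$. Finally, $\partial_2\mathbf z$ is an affine function of $N\mathbf e_2$ and $\partial_1\mathbf z$ with Lipschitz coefficients. □

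**Lemma 3** *If $x_0\in\mathscr S(\alpha)$, then $\mathbf u$ is of class $C^1$ up to the boundary near $(x_0,\alpha(x_0))$.*

*Proof* We work in a small neighbourhood of $(x_0,0)$, on which $z_1\ne0$. There the fields

$$
\mathbf v=\partial_1\mathbf z,\qquad\mathbf s=N\mathbf e_2-h\Phi'(z_1)\mathbf e_1
$$

belong to $\mathbf H^1$. By (4), $s_1=0$ on $\Gamma$ and $s_2=0$ on $\Gamma\cap\{z_2>0\}$. Also $v_2=0$ a.e. on $\Gamma\cap\{z_2=0\}$. Thus

$$
s_iv_i=0\quad\text{a.e. on }\Gamma,\qquad i=1,2.\tag{6}
$$

Write $[\varphi,\chi]=\partial_1\varphi\,\partial_2\chi-\partial_2\varphi\,\partial_1\chi$. The equilibrium equation gives

$$
\partial_1N:\nabla\mathbf v=\sum_i[N_{i2},v_i]-\mathbf F\cdot\partial_1\mathbf v .
$$

With $f=C(1+|\nabla\mathbf z|)\in L^4$, this identity and the end of the preceding proof imply

$$
\mathbb A\nabla\mathbf v:\nabla\mathbf v\le\sum_i[s_i,v_i]+f|\nabla\mathbf v|,\qquad|\nabla\mathbf s|+|\nabla^2\mathbf z|\le C|\nabla\mathbf v|+f.\tag{7}
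$$

Let $B_r$ be the intersection of $\Pi$ with a disc of radius $r$, whose centre either lies on $\Gamma$ or has distance at least $2r$ from $\Gamma$. Put $A_r=B_{2r}\setminus B_r$. In the first case set $(s_i^\circ,v_i^\circ)=\pi(s_i,v_i)$, where

$$
\pi(\xi_1,\xi_2)=\big(\operatorname{sgn}\xi_1\,(|\xi_1|-|\xi_2|)^+,\ \operatorname{sgn}\xi_2\,(|\xi_2|-|\xi_1|)^+\big)
$$

is a Lipschitz retraction of the plane onto the union of the axes. By (6), $s_i-s_i^\circ$ and $v_i-v_i^\circ$ vanish on $\Gamma$. In the second case let $s_i^\circ,v_i^\circ$ be the mean values over $A_r$.

In both cases $[s_i^\circ,v_i^\circ]=0$ a.e., so that

$$
[s_i,v_i]=[s_i-s_i^\circ,v_i]+[s_i^\circ,v_i-v_i^\circ].
$$

Let $\zeta$ be a cut-off function which equals $1$ on $B_r$, vanishes outside $B_{2r}$, and satisfies $|\nabla\zeta|\le C/r$. We have $\int\zeta^2[\varphi,\chi]=-\int\varphi[\zeta^2,\chi]$ whenever $\zeta^2\varphi\in H^1_0$. Together with the Poincaré inequality on $A_r$, this gives

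$$
\Big|\int\zeta^2[s_i,v_i]\Big|\le C\int_{A_r}(|\nabla\mathbf s|^2+|\nabla\mathbf v|^2).
$$

Apply (3) to $\zeta(\mathbf v-\bar{\mathbf v})$, where $\bar{\mathbf v}$ is the mean over $A_r$. Using (7), Young's inequality and $\int_{B_{2r}}f^2\le Cr$, we find that $\omega(r)=\int_{B_r}|\nabla\mathbf v|^2$ satisfies

$$
\omega(r)\le C\big(\omega(2r)-\omega(r)\big)+Cr .
$$

Hole filling [18] gives $\omega(r)\le\frac C{C+1}\omega(2r)+r$. Iterate this first for centres on $\Gamma$, and then for interior centres, starting from a radius comparable with their distance from $\Gamma$. We obtain $\omega(r)\le Cr^{\varkappa}$ for some $\varkappa\in(0,1)$, uniformly for all centres near $(x_0,0)$. By (7) the same estimate holds for $\int_{B_r}|\nabla^2\mathbf z|^2$. Morrey's lemma shows that $\nabla\mathbf z$ is Hölder continuous. □

### 3.2 A Second Order Estimate

The next result replaces the second shape derivative. For variations of small support, the elastic response is of lower order than the gain in length.

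**Proposition 1** *Let $x_0\in\mathscr S(\alpha)$, $w_0=w(x_0)\theta_\alpha(x_0)^{-3}$ and $\varepsilon>0$. There are a Lipschitz function $q$ near $x_0$ and a number $f_0$ with the following properties. For all small $r>0$,*
$$
|q'-\alpha''-f_0|\le\varepsilon\quad\text{a.e. in }I=(x_0-r,x_0+r),\tag{8}
$$
*and every $\delta$ with compact support in $I$ and $\alpha+\delta\in U_{ad}$ satisfies*
$$
E(\alpha+\delta)-E(\alpha)\ge w_0\Big(\int_Iq\,\delta'+\big(\tfrac12-\varepsilon\big)\int_I\delta'^2\Big).\tag{9}
$$

*Proof* Apply Lemma 1 with $\theta=\theta_\alpha$, $\vartheta=\theta_{\alpha+\delta}$ and $t=4C_1r$. Since $\|\delta\|_{L^2}\le2r\|\delta'\|_{L^2}$, we have $\|\psi\|_1^2\le Cr\|\delta'\|_{L^2}^2$. By Lemma 3, $\mathbf u$ and $\nabla\mathbf u$ are bounded on $\operatorname{supp}\psi$. Hölder's inequality now gives

$$
\rho^2\le Cr^{1/3}\|\delta'\|^2_{L^2}.
$$

Taylor's formula in $(s,p)$ yields

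$$
R_\Omega(\mathbf u)=\int(W_s\psi+W_p\cdot\nabla\psi)+O\big(r\|\delta'\|_{L^2}^2\big),
$$

where, with $\tau=\mathbb C\nabla\mathbf u$,

$$
\begin{aligned}
W_p&=\big(\tfrac12\tau:\nabla\mathbf u-\mathbf F\cdot\mathbf u\big)\mathbf e_2-\tau(\partial_2\mathbf u+\mathbf e_2),\\
W_s&=\tfrac12(\partial_2\mathbb C)\nabla\mathbf u:\nabla\mathbf u-\partial_2\mathbf F\cdot\mathbf u+F_2 .
\end{aligned}
$$

Near the point under consideration, $W_p$ is continuous and belongs to $H^1$. From $\operatorname{div}\tau=-\mathbf F$ we get $\operatorname{div}W_p=W_s$. Hence the linear term equals $\int_I\delta\,(W_p\circ\alpha)\cdot(\alpha',-1)$.

Further, $R_P=0$ and

$$
R_c(\mathbf u)=\int_I(\theta_{\alpha+\delta}-\theta_\alpha)w+\int_I\delta\,\theta_\alpha\,(\partial_2g\,\Phi(u_1))\circ\alpha+O\big(r\|\delta'\|^2_{L^2}\big).
$$

Here

$$
\theta_{\alpha+\delta}-\theta_\alpha=\frac{\alpha'}{\theta_\alpha}\delta'+\frac{\delta'^2}{2(1+\xi^2)^{3/2}},\qquad|\xi-\alpha'(x_0)|\le3C_2r .
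$$

Altogether there is a continuous function $G$, independent of $r$ and $\delta$, such that

$$
E(\alpha+\delta)-E(\alpha)\ge\int_I\Big(\frac{w\alpha'}{\theta_\alpha}\delta'+G\delta\Big)+\Big(\frac{w_0}2-Cr^{1/3}\Big)\int_I\delta'^2 .
$$

This proves (9) with $w_0q(x)=(w\alpha'/\theta_\alpha)(x)-\int_{x_0}^xG$. By Lemma 3, $w$ is of class $C^1$ near $x_0$, and

$$
q'=\frac{w}{w_0\theta_\alpha^3}\,\alpha''+\frac1{w_0}\Big(\frac{w'\alpha'}{\theta_\alpha}-G\Big).
$$

The coefficient of $\alpha''$ is continuous and equals $1$ at $x_0$. The last term is continuous. Taking $f_0$ to be its value at $x_0$, we obtain (8). □

## 4 Structure of Optimal Shapes

It remains to solve a one-dimensional problem. Let $\Lambda>0$, let $I$ be an open interval with $|I|<2\Lambda$, and let $\beta$ be a Lipschitz function on $I$ with $|\beta|\le\Lambda$ and $|\beta'|\le1$. A *variation* is a Lipschitz function $\eta$ with compact support in $I$ such that $|\beta+\eta|\le\Lambda$ and $|\beta'+\eta'|\le1$.

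**Proposition 2** *Let $\varepsilon=1/20$ and let $q$ be Lipschitz, with $|q'-\beta'-f_0|\le\varepsilon$ a.e. for some constant $f_0$. Suppose that*
$$
\mathscr Q(\eta):=\int_Iq\eta+\big(\tfrac12-\varepsilon\big)\int_I\eta^2\le0\tag{10}
$$
*for all variations with $\int_I\eta=\int_Ix\eta=0$. Then $I$ can be divided into finitely many intervals, on each of which $\beta'\equiv1$, $\beta'\equiv-1$ or $|\beta|\equiv\Lambda$.*

*Proof* *Step 1: multipliers.* The triples $(\int q\eta,\int\eta,\int x\eta)$, where $\eta$ runs through all variations, form a convex set containing the origin. By (10), this set misses the ray $(0,\infty)\times\{(0,0)\}$. Separation gives $(\lambda_0,\lambda_1,\lambda_2)\ne0$ with $\lambda_0\in\{0,1\}$, such that $p=\lambda_0q+\lambda_1+\lambda_2x$ satisfies

$$
\int_Ip\eta\le0\quad\text{for all variations }\eta.\tag{11}
$$

If $\lambda_0=1$, we replace $q$ by $p$. This changes $f_0$ but preserves the assumptions. If $\lambda_0=0$, then $p$ is a nonzero affine function.

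Since $|I|<2\Lambda$, the function $\beta$ omits one of the values $\pm\Lambda$. After a change of signs we may assume $\beta>-\Lambda$. After a reflection of $I$, which reverses the sign of $f_0$, we may also assume $f_0\ge0$.

*Step 2: unstable intervals.* Call a compact interval in $I$ *unstable* if each of its neighbourhoods supports a family of variations $\eta_t$, defined for small $|t|$, with these properties: $\eta_0=0$, the family is pointwise nondecreasing in $t$ and continuous in the maximum norm, and $\mathscr Q(\eta_t)>0$ for $t\ne0$.

We claim that *there are no three pairwise disjoint unstable intervals*. Suppose there are, and take three families supported in disjoint intervals. By monotonicity, each family can be parametrized, continuously in $L^1$, by its integral, which covers a neighbourhood of zero. Fix a small $\mu>0$. From left to right, choose the members with integrals

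$$
-s\mu,\qquad\mu,\qquad-(1-s)\mu,\qquad s\in[0,1].
$$

Their sum $\eta$ is a variation with $\int\eta=0$ and $\mathscr Q(\eta)>0$. The moment $\int x\eta$ is negative for $s=0$ and positive for $s=1$. It therefore vanishes for some $s$, contrary to (10).

*Step 3: on each component $O$ of $\{\beta<\Lambda\}$, the function $\beta$ has finitely many affine pieces, with slopes $\pm1$.* Let $\Psi$ be a primitive of $p$ on $O$. Take $\nu_\pm$ with compact support in $O$, with equal integrals, and with $0\le\nu_\pm\le1\mp\beta'$. A small positive multiple of the primitive of $\nu_+-\nu_-$ is a variation. Thus (11) gives $\int\Psi\nu_+\ge\int\Psi\nu_-$. After adding a constant to $\Psi$ we obtain

$$
\Psi\ge0\ \text{ a.e. on }O\cap\{\beta'<1\},\qquad\Psi\le0\ \text{ a.e. on }O\cap\{\beta'>-1\}.\tag{12}
$$

Let $X$ be the set of points of $O$ in every neighbourhood of which both sets in (12) have positive measure. It is closed in $O$, and $\Psi=0$ on $X$. On each component of $O\setminus X$ we have $\beta'\equiv1$ or $\beta'\equiv-1$. So we must show that $X$ is finite. If $\lambda_0=0$, this holds because $\Psi$ is a nonconstant polynomial. Let $\lambda_0=1$.

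Fix $x\in X$ and a small open interval $I_x\ni x$ with closure in $O$. For small $|t|$ there are functions $\nu^x_t$, vanishing outside $I_x$ and nondecreasing in $t$, such that

$$
\nu_0^x=0,\qquad\int\nu^x_t=t,\qquad|\beta'+\nu_t^x|\le1,\qquad\Big|\int\Psi\nu^x_t\Big|\le\frac{t^2}4\sup_{I_x}|p|.\tag{13}
$$

To construct them for $t>0$, distinguish two cases.

- If $\Psi>0$ somewhere in $I_x$, some component of $I_x\cap\{\Psi>0\}$ has an endpoint in $I_x$. There $\Psi$ vanishes, and $\beta'=-1$ on the component. Let $\nu_t^x$ equal $2$ on the part of the component within distance $t/2$ of this endpoint, and $0$ elsewhere.
- If $\Psi\le0$ in $I_x$, then $\Psi(1-\beta')=0$ a.e. in $I_x$. Let $\nu_t^x=t(1-\beta')/\int_{I_x}(1-\beta')$ on $I_x$.

For $t<0$ the construction is the same with signs reversed.

Now let $x<y$ belong to $X$, take $I_x,I_y$ disjoint, and let $\eta_t$ be the compactly supported primitive of $\nu^x_t+\nu^y_{-t}$. For small $|t|$ it is a variation. It is continuous and nondecreasing in $t$, and equals $t$ between $I_x$ and $I_y$. Since $\int p\eta_t=-\int\Psi\eta_t'$, (13) gives

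$$
\mathscr Q(\eta_t)\ge t^2\Big[\big(\tfrac12-\varepsilon\big)\operatorname{dist}(I_x,I_y)-\tfrac14\sup_{I_x}|p|-\tfrac14\sup_{I_y}|p|\Big].
$$

Shrinking $I_x$ and $I_y$, we conclude that

$$
|p(x)|+|p(y)|\le(1+\varepsilon)(y-x)\quad\Longrightarrow\quad[x,y]\text{ is unstable}.\tag{14}
$$

Let $J\subset O$ be a compact interval containing at least three points of $X$. We show that $J$ contains an unstable interval. At an accumulation point of $X$ we have $p=\Psi'=0$. If $X\cap J$ has two accumulation points, (14) applies to them.

Otherwise $X\cap J$ contains three consecutive points of $X$. The slope of $\beta$ changes at the middle one, so $\beta'\equiv-1$ between two of them, say $x<y$. On $[x,y]$ the function $\Psi$ is nonnegative and vanishes at both ends. Hence $p(x)\ge0\ge p(y)$. Since $p'\ge-1+f_0-\varepsilon\ge-1-\varepsilon$ there, (14) applies again.

By Step 2, $X$ has at most eight points.

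*Step 4: the set $\{\beta<\Lambda\}$ has finitely many components.* Apart from at most two, they have the form $O=(x,y)$ with $[x,y]\subset I$ and $\beta(x)=\beta(y)=\Lambda$. Let $z$ be the first point of $X$ in such a component, and put $l=z-x$. Then $\beta'=-1$ on $(x,z)$, and $\beta'=1$ immediately to the right of $z$. For small $|t|$ put

$$
V_t(s)=\beta(z)+\max\{t+z-s,\ s-z\},
$$
$$
\beta+\eta_t=\begin{cases}\min\{\Lambda,V_t\}\ \text{ on }[x,z+t],&t\ge0,\\ \min\{\beta,V_t\}\ \text{ on }[x+t,z],&t<0,\end{cases}
$$

and let $\eta_t=0$ elsewhere. These are variations, continuous and nondecreasing in $t$.

The difference $\eta_t-t\mathbf 1_{(x,z)}$ is bounded by $|t|$ and supported within distance $|t|$ of $x$ and $z$. Its $L^1$ norm is at most $t^2/2$ near $x$ and equals $t^2/4$ near $z$. Therefore

$$
\Big|\int p\eta_t-t\int_x^zp\Big|\le\Big(\frac{|p(x)|}2+\frac{|p(z)|}4\Big)t^2+o(t^2),\qquad\int\eta_t^2=lt^2+o(t^2).\tag{15}
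$$

Using (11) for both signs of $t$, we get $\int_x^zp=0$. If $\lambda_0=0$, the affine function $p$ thus vanishes somewhere in $O$, and there is at most one such component.

Let $\lambda_0=1$. Integration by parts gives

$$
p(z)=\frac1l\int_x^z(s-x)p'(s)\,ds,\qquad p(x)=-\frac1l\int_x^z(z-s)p'(s)\,ds .
$$

On $(x,z)$ we have $|p'-(f_0-1)|\le\varepsilon$. Moreover $p(z)\le0$, because $\Psi\ge0$ on $(x,z)$ and $\Psi(z)=0$. Hence $0\le f_0\le1+\varepsilon$. It follows that $|p'|\le1+\varepsilon$ on $(x,z)$, and so $|p(x)|,|p(z)|\le(1+\varepsilon)l/2$. By (15),

$$
\mathscr Q(\eta_t)\ge\Big(\frac12-\varepsilon-\frac38(1+\varepsilon)\Big)lt^2+o(t^2)=\frac9{160}\,lt^2+o(t^2).
$$

Thus $[x,z]$ is unstable. The intervals $[x,z]$ belonging to different components are disjoint, so by Step 2 there are at most two such components. Steps 3 and 4 prove the assertion. □

*Proof (Theorem 1)* Let $x_0\in\mathscr S(\alpha)$ and $0<\alpha(x_0)<C_0$. Take $I$ and $q$ from Proposition 1 with $\varepsilon=\min\{1,C_2\}/20$. Put $\beta=\alpha'/C_2$ and $\Lambda=C_1/C_2$.

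Let $\eta$ be a variation with $\int\eta=\int x\eta=0$. Then $\delta(x)=C_2\int_a^x\eta$ has compact support in $I$ and zero integral, and $\|\delta\|_{C^1}\le C|I|$. If $I$ is short enough, then $|I|<2\Lambda$, $\alpha+\delta\in U_{ad}$ and $E(\alpha+\delta)\le E(\alpha)$ for all such $\eta$.

By (8) and (9), Proposition 2 applies with $q/C_2$ in place of $q$. This proves the assertion near $x_0$, and a finite covering completes the proof. □

## 5 Convergence Analysis as $C_2\to\infty$

In this section all constants are independent of $C_2$.

### 5.1 The Relaxed Problem

By Corollary 1 and the compactness of $Q_{ad}$ in $C([a,b])$, the maximum

$$
E_\infty=\max_{\alpha\in Q_{ad}}E(\alpha,\Theta)
$$

is attained. We call its maximizers *relaxed optimal shapes*. Since $E(\alpha,\theta)$ is nondecreasing in $\theta$,

$$
D(C_2):=E_\infty-\max_{\alpha\in U_{ad}}E(\alpha)\ge0 .
$$

**Theorem 2** *Let (A1), (A2) hold.*

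(i) *$D(C_2)\to0$ as $C_2\to\infty$. In particular, $\sup_{Q_{ad}}E(\alpha)=E_\infty$.*

(ii) *Let $\alpha_n$ solve $(\mathbb P)$ for a sequence of bounds $C_2\to\infty$, and let $\alpha_n\to\alpha^*$ uniformly. Then $\alpha^*$ is a relaxed optimal shape. With $\mathbf u^*=\mathbf u(\alpha^*,\Theta)$ and $w^*=(g\Phi(u_1^*))\circ\alpha^*$, we have $|\alpha_n'|\to C_1$ in measure on $\{w^*>0\}$.*

(iii) *Let the material be homogeneous and isotropic, with Lamé constants $\lambda\ge0$, $\mu>0$. Suppose that for some relaxed optimal shape $\alpha^*$ the contact pressure, i.e. the second component of the traction of $\mathbf u(\alpha^*,\Theta)$ on $\Gamma_c$, belongs to $L^2(\Gamma_c)$. Then $D(C_2)=O(C_2^{-1/2})$.*

For (iii) we use the following consequence of the theorem of Dahlberg, Kenig and Verchota [7] on the traction problem. Let $\mathbf U$ be an $\mathbf H^1$ solution of the homogeneous Lamé system in a bounded Lipschitz domain in $\mathbb R^3$ with connected boundary. If its traction is square integrable, then so is the nontangential maximal function of $\nabla\mathbf U$. In particular, the integral of $|\nabla\mathbf U|^2$ over the points within distance $t$ of the boundary is $O(t)$.

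*Proof* (i) Let $\alpha^*$ be a relaxed optimal shape and let $e=C_2^{-1/2}$ be small. Put

$$
\beta_1=(1-Ke)\alpha^*+Ke\bar\alpha,\qquad K=\frac{4C_1}{\min\{\bar\alpha,\,C_0-\bar\alpha\}} .
$$

Then $\beta_1\in Q_{ad}$ and $4C_1e\le\beta_1\le C_0-4C_1e$. Take an equidistant partition $\{a_j\}$ of $[a,b]$ with step in $[e/2,e]$, and define

$$
\beta_2(x)=\min_j\big(\beta_1(a_j)+C_1|x-a_j|\big),\qquad x\in\mathbb R .
$$

This function has slopes $\pm C_1$ and $O(1/e)$ corners, and $|\beta_2-\beta_1|\le C_1e$ on $[a,b]$.

Let $\beta_3$ be its moving average over intervals of length $2C_1e^2$. Then $|\beta_3'|\le C_1$, $|\beta_3''|\le C_2$ and $|\beta_3-\beta_1|\le2C_1e$. Adding a constant of modulus at most $2C_1e$ restores the integral. We obtain $\alpha\in U_{ad}$ with

$$
\|\alpha-\alpha^*\|_\infty\le Ce,\qquad\operatorname{meas}\{\theta_\alpha\ne\Theta\}\le Ce.\tag{16}
$$

By Corollary 1, $E(\alpha)\to E_\infty$.

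(ii) Apply the upper bound in (2) with the reference pair $(\alpha^*,\Theta)$ and $t\to0$:

$$
E(\alpha_n)\le E(\alpha^*,\Theta)-\int_a^b(\Theta-\theta_{\alpha_n})\,w^*+o(1).
$$

The left-hand side tends to $E_\infty\ge E(\alpha^*,\Theta)$. Both assertions follow.

(iii) Let $\mathbf u^*=\mathbf u(\alpha^*,\Theta)$. The first component of its traction on $\Gamma_c$ is bounded by the friction law. Multiply $\mathbf u^*$ by a smooth function of $x_2$ which equals $1$ near $[0,C_0]$ and vanishes near $\gamma$. The product has body force in $\mathbf L^2$ and traction in $\mathbf L^2$ on the whole boundary. Remove the body force by subtracting its volume potential, which belongs to $\mathbf H^2$.

Extend the remainder to $\Omega(\alpha^*)\times(0,1)$ as a plane strain field. Its traction on the two ends is also square integrable, so the quoted theorem applies. For the volume potential we use the trace theorem. Together they give

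$$
\int_{S_t}|\nabla\mathbf u^*|^2\le Ct.\tag{17}
$$

In the coordinates $(x_1,x_2-\alpha^*(x_1))$, consider the squares $J\times(0,|J|)$, where $J\subset(a,b)$ is a short interval. By (17) and the Poincaré inequality, the mean values of $\mathbf u^*$ over two nested squares of this kind, with sides $r$ and $2r$, differ by $O(r^{1/2})$. Summation shows that the mean values are uniformly bounded.

By the scaled trace inequality, the mean values of $|\mathbf u^*|$ over the sides of these squares are bounded too. Hence $\mathbf u^*\circ\alpha^*$ is bounded, and the integrals of $|\mathbf u^*|$ over $S_t$ and over $\Gamma_P\cap\partial S_t$ are $O(t)$.

Now compare $(\alpha^*,\Theta)$ with $(\alpha,\theta_\alpha)$, where $\alpha$ satisfies (16), and take $t$ to be a fixed multiple of $e$. By (1) we get $|R(\mathbf u^*)|\le Ce$. By (16) and (17) we get $\rho^2\le Ce$. Lemma 1 gives $E(\alpha)\ge E_\infty-Ce$. □

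### 5.2 A Sheared Block

Let the material be as in Theorem 2 (iii), let $g\equiv1$, and let $\mathscr F$ be positive and nonincreasing, with (A1), (A2) in force. For instance, $\mathscr F$ may be any positive constant. Fix $s_0>\Theta\mathscr F(0)\bar\alpha/\mu$ and put $\sigma=\Theta\mathscr F(s_0)$. Choose $\phi\in C^\infty([0,\gamma])$ with

$$
\phi(\gamma)=0,\qquad\phi(x_2)=s_0+\frac\sigma\mu(x_2-\bar\alpha)\quad\text{for }0\le x_2\le C_0 .
$$

Then $\phi(0)>0$. With $\mathbf n$ the outer normal, prescribe the loads

$$
\mathbf F=(-\mu\phi''(x_2),\,0),\qquad\mathbf P=(0,\,\mu\phi'(x_2)n_1).
$$

To count teeth, let $J\subset[a,b]$ be a closed interval of positive length. Denote by $n_J(\alpha)$ the largest $n$ for which there are $n+1$ successive points in $J$ at which $|\alpha'|\ge C_1/2$ and the signs of $\alpha'$ alternate. If there are no such points, put $n_J(\alpha)=0$.

**Theorem 3** *For these data the following statements hold.*

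(i) *The constant $\bar\alpha$ is the only relaxed optimal shape, and $E(\alpha)$ has no maximizer in $Q_{ad}$.*

(ii) *For every $J$ there are $c,C>0$ such that, for all large $C_2$ and every solution $\alpha$ of $(\mathbb P)$,*
$$
c\,C_2^{-1/2}\le D(C_2)\le C\,C_2^{-1/2},\qquad c\,C_2^{1/2}\le n_J(\alpha)\le C\,C_2^{1/2}.
$$

(iii) *For large $C_2$, every solution satisfies $0<\alpha<C_0$, and $(a,b)\setminus\mathscr S(\alpha)$ has measure $O(C_2^{-1/2})$. Outside this set Theorem 1 applies.*

*Proof* (i) The field $\mathbf u^*=(\phi(x_2),0)$ belongs to $\mathbf K(\alpha)$ for every $\alpha\in Q_{ad}$. Green's formula gives

$$
a_\alpha(\mathbf u^*,\mathbf v)-L_\alpha(\mathbf v)=\sigma\int_a^b(\alpha'\,v_2\circ\alpha-v_1\circ\alpha)\qquad\forall\mathbf v\in\mathbf V(\alpha).\tag{18}
$$

In particular, the derivative of $\mathcal E_{\bar\alpha,\Theta}$ vanishes at $\mathbf u^*$. So $\mathbf u^*=\mathbf u(\bar\alpha,\Theta)$, and its contact pressure is zero.

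The number $\frac12a_\alpha(\mathbf u^*,\mathbf u^*)-L_\alpha(\mathbf u^*)$ does not depend on $\alpha$. Indeed, the area is fixed, $\mathbf P\cdot\mathbf u^*=0$, and for $x_2\le C_0$ the strain is constant and $\mathbf F=\mathbf 0$. Since $\Phi$ is concave on $\mathbb R_+$, Jensen's inequality yields

$$
\mathcal E_{\alpha,\theta}(\mathbf u^*)\le E(\bar\alpha,\Theta)-\Phi(\phi(0))\int_a^b(\Theta-\theta).\tag{19}
$$

Let $0<r\le\gamma-C_0$ and let $\zeta$ be Lipschitz on $[a,b]$ with $r\zeta\le\alpha$. Then

$$
\mathbf u^*-r\zeta(x_1)(1-d/r)^+\mathbf e_2\in\mathbf K(\alpha),
$$

and this field has the same frictional energy as $\mathbf u^*$. By (18) and (19),

$$
E(\bar\alpha,\Theta)-E(\alpha,\theta)\ge c\int_a^b(\Theta-\theta)+\sigma r\int_a^b\alpha'\zeta-Cr\int_a^b(\zeta^2+r^2\zeta'^2).\tag{20}
$$

Take $\theta=\Theta$. If $\alpha$ is not constant, a suitable small $\zeta$ with compact support in $\{\alpha>0\}$ makes the right-hand side positive. Thus $\bar\alpha$ is the only relaxed optimal shape, and $E_\infty=E(\bar\alpha,\Theta)$.

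By Theorem 2 (i), a maximizer of $E(\alpha)$ in $Q_{ad}$ would be a relaxed optimal shape, hence equal to $\bar\alpha$. But (19) gives $E(\bar\alpha)<E_\infty$.

(ii) Write $D=D(C_2)$ and $n=n_J(\alpha)$. By Theorem 2, $D\le CC_2^{-1/2}$ and the solutions of $(\mathbb P)$ converge uniformly to $\bar\alpha$. For large $C_2$ we therefore have $\bar\alpha/2\le\alpha<C_0$.

Extend $\alpha'$ by zero, and put

$$
k_r=r^{-1}\mathbf 1_{(-r/2,\,r/2)},\qquad\xi_r=k_r*\alpha',\qquad\zeta=\kappa\,k_r*\xi_r\quad(\kappa>0).
$$

Then $|\zeta|\le\kappa C_1$ and

$$
\int_a^b\alpha'\zeta=\kappa\|\xi_r\|^2_{L^2(\mathbb R)},\qquad\int_a^b(\zeta^2+r^2\zeta'^2)\le5\kappa^2\|\xi_r\|^2_{L^2(\mathbb R)} .
$$

Fix $\kappa$ and $r_0$ small, independently of $C_2$. Inequality (20) with $\theta=\theta_\alpha$ gives

$$
D\ge c\int_a^b(C_1^2-\alpha'^2)+c\,r\|\xi_r\|^2_{L^2(\mathbb R)},\qquad0<r\le r_0.\tag{21}
$$

Each of the $n$ changes of sign contains an interval of length at least $C_1/C_2$ on which $|\alpha'|\le C_1/2$. Hence

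$$
D\ge c\,n/C_2.\tag{22}
$$

On the other hand, $J$ can be divided into at most $n+1$ intervals, on each of which either $\alpha'\ge-C_1/2$ or $\alpha'\le C_1/2$. Let $s=C_1$ on the former and $s=-C_1$ on the latter. Then $|\alpha'-s|\le2(C_1^2-\alpha'^2)/C_1$, so (21) gives $\int_J|\alpha'-s|\le CD$.

Consider the points $x$ for which $(x-r/2,x+r/2)$ lies in a single interval of this division. They fill a set of measure at least $|J|-(n+1)r$, and at each of them $|\xi_r|\ge C_1-k_r*(|\alpha'-s|\mathbf 1_J)$. Therefore

$$
\int_J|\xi_r|\ge C_1\big(|J|-(n+1)r\big)-CD .
$$

Choose $r=\min\{r_0,|J|/2\}/(n+1)$. For large $C_2$ the right-hand side is at least $C_1|J|/4$. By the Cauchy–Schwarz inequality and (21),

$$
D\ge\frac c{n+1}.\tag{23}
$$

The upper bound on $D$ and (23) give $n\ge cC_2^{1/2}$. Inequality (22) then gives both $D\ge cC_2^{-1/2}$ and $n\le CC_2^{1/2}$.

(iii) The bounds on $\alpha$ were obtained above. Strong convexity and (19) give

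$$
m\|\mathbf u(\alpha)-\mathbf u^*\|_1^2\le\mathcal E_{\alpha,\theta_\alpha}(\mathbf u^*)-E(\alpha)\le D .
$$

Outside $\mathscr S(\alpha)$ the trace of $u_1(\alpha)$ vanishes, whereas $u_1^*\circ\alpha\ge\phi(0)>0$. By the trace inequality this set has measure at most $CD$. □

## 6 Conclusion

Under (A1) and (A2), the curvature bound of [10] is an essential part of the compliance problem. In the slip zone, away from the height constraints, it determines together with the slope bound every piece of a locally optimal boundary. For the sheared block it also determines the order of the number of teeth, and the problem has no solution without it.

Several questions are not settled here. Theorem 1 gives no information in the stick zone or where $\alpha\in\{0,C_0\}$, and it does not exclude an accumulation of knots at the ends of the intervals on which it applies. The lower bounds of Theorem 3 are proved only for the sheared block, whose relaxed state does not touch the foundation. Finally, the proof uses the sign of the quadratic term in (9), and so it does not cover general cost functionals or the minimization of the energy considered in [3].
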